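# When Does Gradient Pruning Hide the Data? The Exact Reconstruction Error in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient pruning performs well against data reconstruction in experiments. However, its known reconstruction lower bounds vanish with the added noise, so they do not show that pruning itself hides anything. We ask which part of a batch can be read from the $k$ largest entries of its gradient. We consider random two-layer ReLU networks of width $m$, and batches of fixed size in dimension $d$. With $k=m^\gamma d^{1-\gamma}$, the pruned gradient reveals the projection of the batch onto an explicit subspace and, asymptotically, nothing more. The optimal error is therefore an explicit step function of $\gamma$. A polynomial-time attack with boundedly many guesses attains it, and no attack improves on it, even at noise level $e^{-\sqrt d}$. For a one-class batch with pairwise correlation $\rho$, only the sum of the $B$ samples leaks when $\gamma<\rho+(1-\rho)/B$, and every sample leaks above this threshold. In particular, widening the network at fixed $k$ can turn full recovery into constant error.

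## 1 Introduction

In federated learning, clients share gradients in place of data, and a curious server can often invert them (Zhu et al., 2019). Liu et al. (2024) compare defenses against such attacks on random two-layer networks. For noise, clipping, dropout and local aggregation, they give upper and lower bounds on the reconstruction error that scale as $\sqrt{d/m}$. In their experiments, the best defense is gradient pruning, which keeps only the largest entries.

However, their theory does not explain this ranking. Their upper bound for pruning is listed as unknown. Their lower bound resembles the one for dropout and is proportional to the noise added after pruning. They also observe, in a footnote, a kind of protection that needs no noise: the gradient of a linear network shows only a sum of the inputs.

We connect these two observations. **Can pruning make a ReLU network as opaque as a linear one, and exactly which part of the batch gets through?**

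It can, because the surviving neurons are a biased sample. Each neuron reports one linear measurement of the signed sum of the inputs that activate it. The neurons with the largest gradients tend to be activated by the same inputs. An activation pattern shared by many more than $d$ survivors gives away its sum, while a pattern with far fewer than $d$ survivors gives away almost nothing. We turn this into matching upper and lower bounds, including the constant.

Section 2 sets up the model and defines the limiting error. Section 3 states the bounds and their consequences. Full statements and proofs are in the appendices.

### 1.1 Related Work

Wang et al. (2023) proved that a tensor method recovers a batch from an unpruned gradient. Dimitrov et al. (2024) gave an exact attack based on the low rank and sparsity of unpruned gradients. Zhu et al. (2019) and Huang et al. (2021) evaluated pruning empirically.

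The closest results are the lower bounds for pruning of Liu et al. (2024) and Chen et al. (2024). Both use a Cramér–Rao inequality and the trace of the Fisher information. Neither has a matching attack, and a trace cannot detect that some directions are fully revealed while others are hidden. Huang et al. (2020) and Chu et al. (2023) study the privacy of pruning model weights. Kato et al. (2022) and Hoefler et al. (2026) show empirically that the positions of surviving entries can leak information. Our lower bound accounts for these positions.

Our attack adapts the filtered PCA of Chen, Klivans and Meka (2021). It grows a subspace in the manner of Diakonikolas et al. (2025) and ends with $\ell_1$ decoding (Candès and Tao, 2005). Our lower bound uses a union bound over short descriptions, a familiar device in adaptive data analysis (Dwork et al., 2015).

## 2 Preliminary

**Network and defense.** We use the model of Liu et al. (2024) with ReLU activation:
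$$f(x)=\sum_{j=1}^m a_j\langle w_j,x\rangle_+,\qquad a_j\sim\mathcal N(0,m^{-2}),\quad w_j\sim\mathcal N(0,I_d).$$
All weights are independent. A batch consists of unit vectors $x_1,\dots,x_B$ with labels $y_i\in\{\pm1\}$. Let $G$ be the negative gradient of $\frac12\sum_i(y_i-f(x_i))^2$ with respect to all weights. The attacker knows the weights and observes
$$O=\operatorname{Top}_k(G)+\sigma z,\qquad z\sim\mathcal N(0,I).$$
Here $\operatorname{Top}_k$ zeroes every entry whose magnitude is below the $k$-th largest.

**Data.** Fix $B\ge2$, the labels, and linearly independent unit vectors $\bar x_1,\dots,\bar x_B\in\mathbb R^B$ with Gram matrix $\Gamma$. These are public. The batch is a random copy of this configuration, independent of the weights:
$$x_i=\frac{\Xi\bar x_i}{\|\Xi\bar x_i\|},\qquad \Xi\in\mathbb R^{d\times B}\text{ with i.i.d. }\mathcal N(0,1/d)\text{ entries}.\tag{1}$$

**Scaling.** We let $d\to\infty$ with $d^{1+c_0}\le m\le d^{1/c_0}$ for a fixed $c_0>0$, and write
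$$\Lambda=m/d,\qquad k=d\,\Lambda^{\gamma+o(1)},\qquad \gamma\in(0,1)\text{ fixed}.\tag{2}$$
"With high probability" means with probability tending to one. Constants may depend on all fixed quantities.

**The limiting error.** An *activation pattern* is a set $A\subseteq[B]$. Its sum and its cone are
$$\bar v_A=\sum_{i\in A}y_i\bar x_i,\qquad \bar C_A=\{p:\langle p,\bar x_i\rangle\ge0\text{ for }i\in A,\ \langle p,\bar x_i\rangle\le0\text{ for }i\notin A\}.$$
The function $\bar g(p)=\sum_iy_i\langle p,\bar x_i\rangle_+$ equals $\langle p,\bar v_A\rangle$ on $\bar C_A$. Put
$$M_A=\max_{p\in\bar C_A,\ \|p\|\le1}|\bar g(p)|,\qquad M=\max_AM_A,\qquad \gamma_A=1-\frac{M_A^2}{M^2}.$$
Call $A$ *visible* if $\gamma_A<\gamma$, and let $\mathcal A$ be the family of visible patterns. Finally, define
$$\bar E_\gamma=\operatorname{span}\{\bar v_A:A\in\mathcal A\},\qquad D_i(\gamma)=\operatorname{dist}(\bar x_i,\bar E_\gamma).$$
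Each $D_i$ is a nonincreasing step function.

| | Dropout to $k$ neurons (Liu et al.) | Pruning (Liu et al.) | Pruning (this paper, sample $i$) |
|---|---|---|---|
| **Upper bound** | $B\sqrt{d/k}$ | Unknown | $D_i(\gamma)+\delta$ |
| **Lower bound** | $\sigma\sqrt{d/k}$ | $\sigma\sqrt{d/((1-\hat p)m)}$ | $D_i(\gamma)-\delta$ |

*Table 1: Reconstruction error. The first two columns omit constants and logarithms, and $\hat p$ is the pruned share of the squared Jacobian norm. In the last column, $\delta>0$ is arbitrary.*

## 3 Theoretical Analysis

**Theorem 3.1** (Short version of Theorem B.1). *Let $\sigma=o(1)$ and fix $\delta>0$. A polynomial-time attack outputs a bounded list of batches. With high probability, one of them satisfies $\|\hat x_i-x_i\|\le D_i(\gamma)+\delta$ for every $i$. If $\sigma=0$, the samples with $D_i(\gamma)=0$ are recovered exactly.*

**Theorem 3.2** (Short version of Theorem C.2). *Let $\sigma\ge e^{-o(d)}$, let $\gamma$ differ from every $\gamma_A$, and fix $\delta>0$. For any attack making $e^{o(d)}$ guesses, with high probability no guess is within $D_i(\gamma)-\delta$ of $x_i$.*

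The attack needs a list only because it finds the visible sums without their names. One guess suffices if the visible $\bar v_A$ have distinct lengths. In general, a random member of the list succeeds with probability bounded away from zero.

### 3.1 Correlated batches

Let $\bar v=\sum_iy_i\bar x_i$ and $\alpha_i=\cos^2\angle(\bar x_i,\bar v)$. For batches with a shared component, these angles determine the whole step function.

**Proposition 3.3.** *Suppose that one of the following holds.*

*(a) All labels are $+1$, and $\Gamma_{il}=\lambda_i\lambda_l$ for $i\ne l$, with $\lambda_i\in[0,1)$.*

*(b) $\Gamma_{il}=\rho\in(0,1)$ for $i\ne l$, and $\sum_iy_i\ge1+1/\rho$.*

*Then $\bar E_\gamma=\operatorname{span}(\{\bar v\}\cup\{\bar x_i:\alpha_i<\gamma\})$.*

For $\gamma<\min_i\alpha_i$, the attacker therefore does no better than one who sees only the signed sum, and $D_i^2=1-\alpha_i$. Sample $i$ is exposed once $k$ passes
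$$m^{\alpha_i}d^{1-\alpha_i},$$
or earlier if it is the only sample left and can be found by subtraction. The samples least aligned with the sum are exposed first. For one class with common correlation $\rho$, every $\alpha_i$ equals $\rho+(1-\rho)/B$.

| | $\gamma<0.625$ | $0.625<\gamma<0.803$ | $\gamma>0.803$ |
|---|---|---|---|
| Minority class | 0.375 | 0 | 0 |
| Majority class | 0.197 | 0.167 | 0 |

*Table 2: The limit $D_i^2$, to three decimals, in case (b) with $\rho=0.8$, six positive samples and two negative samples.*

Some protection exists without any assumption on the signs of the correlations.

**Proposition 3.4.** *Suppose $|\bar g|$ has a unique maximizer on the unit sphere, and each label that occurs does so at least twice. Then $\max_iD_i(\gamma)>0$ for all sufficiently small $\gamma>0$.*

### 3.2 Pruning ratio and width

Liu et al. predict that their bound starts to rise at pruning ratio $d/(d+1)$, which is $k=m$. Every nonempty pattern has $\gamma_A<1$. Theorem B.1 thus recovers the whole batch whenever $k\ge m^{1-o(1)}$, including at every constant pruning ratio below one. Constant error begins only when $k$ is polynomially smaller than $m$.

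Now fix $k=d^{s}$ with $s>1$, and let $m=d^{t}$ with $t>s$. Then $\gamma=(s-1)/(t-1)$, so the limiting error is *nondecreasing* in the width. Under Proposition 3.3, the same number of released entries exposes every sample when $t$ is close to $s$, and only the sum when $t$ is large.

### 3.3 Comparison with dropout

Suppose we instead keep $k$ neurons chosen at random. Their output-layer gradient is an unpruned gradient of width $k$, up to factors $1+o(1)$ in the residuals. The proof of Theorem B.1 allows such factors, so the whole batch is recovered for every $\gamma>0$.

Pruning retains at least as much of the squared gradient norm as any other choice of $k$ entries. Under Proposition 3.3 it also hides every individual sample for $\gamma<\min_i\alpha_i$. It can therefore release polynomially more entries than dropout before any sample is exposed.

## 4 Conclusion

Pruning acts on a batch as an orthogonal projection, and the optimal reconstruction error is the length of what the projection removes. This gives a provable sense in which pruning beats dropout. It also shows that the protection is uneven, since atypical samples and minority labels can be exposed first.

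Our results are asymptotic, for one gradient and fixed $B$, and the constant in the attack's running time is large. They concern a single threshold for the whole gradient, which in regime (2) removes the first layer entirely. We do not treat layerwise thresholds, the breakpoints $\gamma=\gamma_A$, or the lower bound at exactly $\sigma=0$.

## A Analysis of the Surviving Neurons

In Appendices A and B, the batch may be any sequence of batches that is independent of the weights and has Gram matrix tending to $\Gamma$. This includes (1) with high probability. We write $P_H$ for the orthogonal projection onto a subspace $H$.

### A.1 The Gradient

Since $\mathbb Ef(x_i)^2=1/(2m)$, with high probability
$$u_i:=(1-y_if(x_i))\,x_i=(1+o(1))\,x_i.$$
Define $g$, $v_A$ and $C_A$ in $\mathbb R^d$ as in Section 2, with $u_i$ in place of $\bar x_i$. The entry of $G$ belonging to $a_j$ is $g(w_j)$. Every first-layer entry has magnitude at most $2B\max_j|a_j|=o(1)$.

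Let $V=\operatorname{span}(x_i)$. By polar decomposition, there is a linear isometry $\iota:\mathbb R^B\to V$ with $u_i=\iota\bar x_i+o(1)$. Moreover,
$$|g(p)|\le(M_A+o(1))\,\|P_Vp\|\qquad\text{for }p\in C_A.\tag{3}$$
To see this, use the coordinates $t_i=\langle p,u_i\rangle$. The cone becomes a fixed orthant, $g$ becomes $\sum_{i\in A}y_it_i$, and $\|P_Vp\|^2=(1+o(1))\,t^\top\Gamma^{-1}t$.

We rescale the neurons by
$$T=\sqrt{2\log\Lambda},\qquad p_j=w_j/T.$$
Let $T\tau_k$ be the $k$-th largest magnitude in $G$. The observed entry for $a_j$, divided by $T$, is
$$Y_j=g(p_j)\,\mathbf 1\{|g(p_j)|\ge\tau_k\}+\sigma z_j/T.\tag{4}$$

### A.2 Counting Neurons

We use the following consequence of the relative Vapnik–Chervonenkis inequalities.

**Lemma A.1** (see Boucheron et al., 2005, Theorem 5.1). *Draw $m$ independent points from a distribution $\mu$, and let $N(F)$ count those in $F$. Consider a class of VC dimension at most $\nu$, where $\nu\ge1$. With probability at least $1-1/m$, every member $F$ satisfies*
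$$\tfrac12m\mu(F)-C\nu\log m\le N(F)\le2m\mu(F)+C\nu\log m.$$

Call a set *simple* if it is a Boolean combination of a bounded number of halfspaces. In every application, the bound depends only on $B$. Simple subsets of $\mathbb R^{d+1}$ have VC dimension $O(d)$. We apply Lemma A.1 to the points $(p_j,z_j)$, and regard subsets of $\mathbb R^d$ as cylinders. Because the lemma is uniform, the sets may depend on the weights and the noise.

**Lemma A.2.** *Fix $r,c>0$. With high probability, the following hold uniformly over simple sets and unit vectors $h\in\mathbb R^d$.*

1. *If $r<1$ and a simple set $F\subseteq\mathbb R^d$ contains a ball of radius $c$ whose center has norm at most $r$, then $N(F)\ge\frac13d\Lambda^{1-r^2}$.*
2. *At most $d\Lambda^{1-r^2+o(1)}$ indices have $\|P_Vp_j\|>r$.*
3. *There are $O(d\log m)$ indices with $|\langle p_j,h\rangle|>1$. The sum of $\langle p_j,h\rangle^2$ over them is $O(d\log^2m)$.*
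4. *If $F\subseteq\mathbb R^{d+1}$ is simple and $N(F)\ge d\Lambda^c$, the average of $\langle p_j,h\rangle^2$ over the points in $F$ is at most $1+o(1)$. It is $o(1)$ if $F$ is invariant under translations along $(h,0)$.*

*Proof.* (1) Let $b$ be the center, and let $H$ be the span of the normals defining $F$. Then $F\supseteq b+S$, where $S=\{p:\|P_Hp\|\le c\}$. Since $\dim H$ is bounded and $T\to\infty$, we have $\mu(S)\to1$. The symmetry of $S$ and Jensen's inequality give
$$\mu(b+S)\ge e^{-T^2\|b\|^2/2}\mu(S)\ge(1-o(1))\Lambda^{-r^2}.$$
Now apply Lemma A.1.

(2) The space $V$ is independent of the weights, and $\mathbb P(\chi_B^2>r^2T^2)=\Lambda^{-r^2+o(1)}$. Apply Markov's inequality.

(3) The set $\{|\langle p,h\rangle|>1\}$ has measure at most $2/\Lambda$, so Lemma A.1 gives the count. For $J\subseteq[m]$, the Gaussian matrix $(w_j)_{j\in J}$ has norm at most $\sqrt d+\sqrt{|J|}+2\sqrt{|J|\log m}$, except with probability $m^{-2|J|}$. A union bound over nonempty $J$ gives the bound on the sum.

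(4) The first claim follows from (3). For the second, fix $\varepsilon>0$. Invariance makes membership in $F$ independent of $\langle p,h\rangle$ under $\mu$, so
$$\mu(F\cap\{|\langle p,h\rangle|>\varepsilon\})\le2\Lambda^{-\varepsilon^2}\mu(F).$$
By the two sides of Lemma A.1, this intersection holds at most $8\Lambda^{-\varepsilon^2}N(F)+O(d\log m)=o(N(F))$ points. Together with (3), this bounds the average by $\varepsilon^2+o(1)$. ∎

**Lemma A.3.** *Under (2), $\tau_k\to\tau:=M\sqrt{1-\gamma}$ in probability. In particular, only output-layer entries survive.*

*Proof.* Fix $t\in(0,M)$. For every fixed $r\in(t/M,1)$, the simple set $\{|g|>t\}$ contains a ball of fixed radius whose center has norm $r$. By (3), this set lies in $\{\|P_Vp\|>t/M-o(1)\}$. Parts (1) and (2) of Lemma A.2 show that it holds $d\Lambda^{1-t^2/M^2+o(1)}$ points. This is more than $k$ if $t<\tau$ and fewer than $k$ if $t>\tau$. First-layer entries are too small to affect either count. ∎

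Note that $A$ is visible exactly when $M_A>\tau$.

## B Analysis of the Reconstruction Upper Bound

**Theorem B.1** (Full version of Theorem 3.1). *Fix $\gamma\in(0,1)$ and $\delta>0$. Suppose $k\ge d\Lambda^{\gamma-o(1)}$ and $\sigma=o(1)$. An attack using polynomially many arithmetic operations, and a bounded number of eigendecompositions and linear programs, outputs at most $|\mathcal A|!$ batches. With high probability, one of them satisfies*
$$\|\hat x_i-x_i\|\le D_i(\gamma)+\delta\qquad\text{for all }i.$$
*If $\sigma=0$, this batch also has $\hat x_i=x_i$ whenever $D_i(\gamma)=0$.*

### B.1 The Attack

Fix $\tau'$ with $\tau<\tau'<\min_{A\in\mathcal A}M_A$, and let $I=\{j:|Y_j|>\tau'\}$. The noise in (4) is uniformly $o(1)$, because $\log m=O(T^2)$. Hence
$$Y_j=g(p_j)+o(1)\qquad\text{for all }j\in I.$$
Also $\tau_k\le\tau+o(1)$, by Lemma A.3 and monotonicity in $k$.

Each cone $\bar C_A$ is the closure of its interior. So there is a constant $c\in(0,1)$ such that, for each visible $A$, some ball $\mathcal B_A\subset\mathbb R^d$ of radius $c$ satisfies
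$$\mathcal B_A\subseteq F_A\cap\{\|p\|\le1-c\},\qquad F_A:=C_A\cap\{|g|\ge\tau'+c\}.$$
Every $j$ with $p_j\in F_A$ belongs to $I$. We record three facts.

**(F1)** A simple set containing a sub-ball of $\mathcal B_A$ of fixed radius holds at least $d\Lambda^c$ points. This follows from Lemma A.2(1).

**(F2)** Only $o(d)$ indices in $I$ have $p_j$ in the cone of an invisible pattern. Indeed, (3) forces $\|P_Vp_j\|\ge\tau'/\tau-o(1)$ for such indices, and Lemma A.2(2) applies.

**(F3)** Put $c_1=c\,4^{-2^B}$. Given at most $2^B$ vectors $q$, some sub-ball of $\mathcal B_A$ of radius $c_1$ satisfies $|\langle p,q\rangle|\ge c_1\|q\|$ for all of them. To find it, process the vectors one at a time. Move the center by half the current radius away from $q^\perp$, and divide the radius by four.

Let $\eta>0$ be a sufficiently small constant. Put $\kappa=c\eta/4$ and $K=4/c_1$.

**Step 1: find candidate subspaces.** Build a tree of subspaces with root $\{0\}$ and depth $\lceil80B^2/\kappa^2\rceil$. At a node $U$, take a $\kappa/(4B)$-net of the ball of radius $2$ in $U$. For each tuple $(\hat u_i)_{i\le B}$ from this net, form
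$$\hat g(p)=\sum_iy_i\langle p,\hat u_i\rangle_+,\qquad J=\{j\in I:|Y_j-\hat g(p_j)|>\kappa\}.$$
If $J\ne\emptyset$, create a child by adding to $U$ the top $B$ eigenvectors, within $U^\perp$, of
$$\Sigma=\frac1{|J|}\sum_{j\in J}P_{U^\perp}p_jp_j^\top P_{U^\perp}.$$

**Step 2: select the sums.** At each node $U$, try all $|\mathcal A|$-tuples $(h_l)$ from an $\eta$-net of the ball of radius $2B$ in $U$. Accept the first tuple for which $\min_l|Y_j-\langle p_j,h_l\rangle|\le3\eta$ holds for all but $d\log^2m$ indices in $I$.

**Step 3: refine, if $\sigma=0$.** For each $l$, let
$$I_l=\{j\in I:|Y_j-\langle p_j,h_{l'}\rangle|>K\eta\text{ for all }l'\ne l\}.$$
After forming all these sets, replace each $h_l$ by a minimizer over $v$ of $\sum_{j\in I_l}|Y_j-\langle p_j,v\rangle|$.

The tree and all the nets have bounded size, which gives the stated running time.

### B.2 Error Bound

**Lemma B.2.** *Some node $U$ has $\operatorname{dist}(v_A,U)\le\eta$ for every visible $A$.*

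*Proof.* Let $\Phi(U)=\sum_i\operatorname{dist}(u_i,U)^2$, so $\Phi(\{0\})<2B$. Suppose $\operatorname{dist}(v_A,U)>\eta$ for some visible $A$. We show that some child of $U$ lowers $\Phi$ by at least $\kappa^2/(40B)$. By the choice of depth, this proves the lemma.

Choose each $\hat u_i$ within $\kappa/(4B)$ of $P_Uu_i$. Let $n$ be the unit vector along $P_{U^\perp}v_A$, and let $b$ be the center of $\mathcal B_A$. Along $n$, the function $\hat g$ is constant, while $g$ has slope greater than $\eta$ inside $\mathcal B_A$. Hence $|g-\hat g|\ge2\kappa$ at one of the points $b\pm\frac c2n$.

The function $g-\hat g$ is $4B$-Lipschitz. So the simple set $F_A\cap\{|g-\hat g|\ge\frac32\kappa\}$ contains a sub-ball of $\mathcal B_A$ of fixed radius. By (F1), $|J|\ge d\Lambda^c$.

By (4), membership in $J$ is membership of $(p_j,z_j)$ in a simple set that is invariant along $(U+V)^\perp$. This subspace has codimension at most $B$ in $U^\perp$. Lemma A.2(4) and the min-max principle give
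$$\|\Sigma\|\le1+o(1),\qquad \lambda_{B+1}(\Sigma)=o(1).\tag{5}$$

Put $q_i=P_{U^\perp}u_i$. For $j\in J$,
$$\frac\kappa2\le|g(p_j)-\hat g(p_j)|\le\sum_i|\langle p_j,q_i\rangle|+\sum_i|\langle p_j,P_Uu_i-\hat u_i\rangle|.$$
By Lemma A.2(3), the last sum is at most $\kappa/4$ for all but $O(d\log m)$ indices. Thus $\sum_i\langle p_j,q_i\rangle^2\ge\kappa^2/(16B)$ for at least half of $J$, and
$$\sum_iq_i^\top\Sigma q_i\ge\frac{\kappa^2}{32B}.$$
Let $\Pi$ project onto the top $B$ eigenvectors. By (5), $\sum_i\|\Pi q_i\|^2\ge\kappa^2/(40B)$ for large $d$. This sum is exactly the decrease in $\Phi$. ∎

**Lemma B.3.** *Step 2 accepts some tuple. Every accepted tuple can be indexed as $(h_A)_{A\in\mathcal A}$ with $\|h_A-v_A\|\le K\eta$. If $\sigma=0$, Step 3 returns $h_A=v_A$.*

*Proof.* At the node given by Lemma B.2, choose each $h_A$ within $2\eta$ of $v_A$. An index $j\in I$ with $p_j\in C_A$ and $A$ visible has residual $\langle p_j,v_A-h_A\rangle+o(1)$. By Lemma A.2(3) and (F2), only $O(d\log m)$ indices violate the test. So this tuple passes.

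Conversely, suppose a visible $v_A$ is farther than $K\eta$ from every $h_l$. By (F3) and (F1), at least $d\Lambda^c$ points in $F_A$ satisfy $|\langle p_j,v_A-h_l\rangle|\ge4\eta$ for all $l$. The tuple is then rejected. The vectors $v_A$ are separated by a constant, so for small $\eta$ the matching is a bijection.

Now let $\sigma=0$, and let $I_A$ be the set used in Step 3 for $h_A$. Call $j\in I_A$ good if $p_j\in C_A$, and bad otherwise. Good indices have $Y_j=\langle p_j,v_A\rangle$. A bad index either lies in an invisible cone or satisfies $|\langle p_j,v_{A'}-h_{A'}\rangle|>K\eta$ for some visible $A'$. By (F2) and Lemma A.2(3), there are $O(d\log m)$ bad indices, and every unit vector $h$ satisfies
$$\sum_{\text{bad}}|\langle p_j,h\rangle|=O(d\log^2m).$$

Apply (F3) to $h$ and the vectors $v_A-h_{A'}$ with $A'\neq A$. For small $\eta$ we have $c_1\|v_A-h_{A'}\|>K\eta$. So (F1) gives at least $d\Lambda^c$ good indices with $|\langle p_j,h\rangle|\ge c_1$. Moving from $v_A$ to $v_A+th$, with $t>0$, therefore raises the objective by at least
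$$t\,\bigl(c_1d\Lambda^c-O(d\log^2m)\bigr)>0.$$
Hence $v_A$ is the unique minimizer. ∎

*Proof of Theorem B.1.* Fix coefficients with $P_{\bar E_\gamma}\bar x_i=\sum_{A\in\mathcal A}\beta_{iA}\bar v_A$. For each indexing of the tuple by $\mathcal A$, output $\hat x_i=\sum_A\beta_{iA}h_A$. For the correct indexing,
$$\hat x_i=\iota P_{\bar E_\gamma}\bar x_i+O(\eta)+o(1),\qquad x_i=\iota\bar x_i+o(1).$$
The implied constant does not depend on $\eta$, so taking $\eta$ small gives the error bound.

If $D_i(\gamma)=0$, then $\bar x_i=\sum_A\beta_{iA}\bar v_A$. By linear independence this identity holds coefficient by coefficient, so $u_i=\sum_A\beta_{iA}v_A$. When $\sigma=0$, we normalize these outputs and obtain $x_i$ exactly. ∎

## C Analysis of the Reconstruction Lower Bound

### C.1 Pruning as a Projection

Let $E=\operatorname{span}\{v_A:A\in\mathcal A\}\subseteq V$. The analogue of $g$ for the projected batch is
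$$g^E(p)=g(P_Ep)=\sum_iy_i\langle p,P_Eu_i\rangle_+.$$

**Lemma C.1.** *Let $r,t>0$. Suppose no invisible cone meets $\{p:\|P_Vp\|\le r,\ |g(p)|>t\}$. If $\|P_Vp\|\le r$ and $\max(|g(p)|,|g^E(p)|)>t$, then $g(p)=g^E(p)$.*

*Proof.* For $s\in[0,1]$, put $p(s)=P_Ep+s(p-P_Ep)$ and $\phi(s)=g(p(s))$. Since $E\subseteq V$, we have $\|P_Vp(s)\|\le r$ throughout.

The function $\phi$ is continuous and piecewise linear. Wherever $|\phi|>t$, its slopes have the form $\langle v_A,p-P_Ep\rangle$ with $A$ visible, and these are zero. So any level set of $\phi$ at a value of magnitude greater than $t$ is both open and closed in $[0,1]$. One such level set contains an endpoint, so $\phi$ is constant. ∎

### C.2 Error Bound

**Theorem C.2** (Full version of Theorem 3.2). *Assume (1) and (2), with $\gamma\ne\gamma_A$ for all $A$, and let $\sigma\ge e^{-o(d)}$. Consider any measurable, possibly randomized attack that maps $O$ and the weights to a list $\mathcal L\subset\mathbb R^d$ of size $e^{o(d)}$. For every $i$ and every fixed $\delta>0$,*
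$$\mathbb P\Bigl(\min_{\hat x\in\mathcal L}\|\hat x-x_i\|\le D_i(\gamma)-\delta\Bigr)\to0.$$

*Proof.* We may assume $0<\delta<D_i(\gamma)$. We simulate the observation from a short description and some linear measurements of $\Xi$. We then take a union bound over descriptions.

**Exceptional neurons.** Every invisible pattern has $M_A<\tau$. Choose $\varepsilon>0$ with $(1+\varepsilon)M_A<\tau-\varepsilon$ for all of them. By (3), Lemma C.1 applies with $r=1+\varepsilon$ and $t=\tau-\varepsilon$. Define
$$J=\{j:\|P_Vp_j\|>1+\varepsilon\}\ \cup\ \bigl\{j:\bigl||g(p_j)|-\tau_k\bigr|\le1/m\bigr\}.$$
The first set has at most $d\Lambda^{-\varepsilon}$ elements, by Lemma A.2(2).

For $j$ in the second set, $P_Vp_j$ lies in one of at most $2^{B+1}$ slabs in $V$, each of measure $O(T/m)$. Apply Lemma A.1 in the $B$-dimensional space $V$, which is independent of the weights. It bounds the second set by $O(\log m)$. Hence, with high probability,
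$$|J|\le n:=\lceil d\Lambda^{-\varepsilon}+\log^2m\rceil,\qquad n\log m=o(d).$$

For $j\notin J$, Lemmas A.3 and C.1 leave two possibilities:

- Neuron $j$ survives, $g^E(p_j)=g(p_j)$, and $|g^E(p_j)|>\tau_k+1/m$.
- Neuron $j$ is pruned, and $|g^E(p_j)|<\tau_k-1/m$.

**A short description.** Write $u_i=\theta_i\Xi\bar x_i$. With high probability, the $\theta_i$ and the singular values of $\Xi$ all lie within $d^{-1/4}$ of one. Let $S_\theta$ be the linear map with $S_\theta\bar x_i=\theta_i\bar x_i$. Then $E=\Xi S_\theta\bar E_\gamma$, so
$$P_Eu_i=\Xi S_\theta q_i\qquad\text{for some }q_i\in\bar E_\gamma\text{ with }\|q_i\|\le2.$$

Put $\zeta=\min(\sigma,1)/m^2$. Fix $\zeta$-nets of the cube $[1-d^{-1/4},1+d^{-1/4}]^B$, of the ball of radius $2$ in $\bar E_\gamma$, and of $[0,M]$. A *description* is a tuple
$$\omega=(J_1,J_2,\tilde\theta,\tilde q_1,\dots,\tilde q_B,\tilde\tau),$$
where $J_2\subseteq J_1\subseteq[m]$, $|J_1|\le n$, and the remaining entries come from the respective nets. The number of descriptions is at most $(2m+1)^n(C/\zeta)^{O(1)}=e^{o(d)}$.

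Given $\omega$, put $\tilde g(p)=\sum_ly_l\langle p,\Xi S_{\tilde\theta}\tilde q_l\rangle_+$. Let $Q^\omega$ be the vector that vanishes on the first layer and has output-layer entries
$$Q_j^\omega=\begin{cases}\mathbf 1\{j\in J_2\}\sum_ly_l\tilde\theta_l\langle w_j,\Xi\bar x_l\rangle_+,&j\in J_1,\\[2pt] \mathbf 1\{|\tilde g(p_j)|\ge\tilde\tau\}\,\tilde g(w_j),&j\notin J_1.\end{cases}$$

Let $\omega^*$ consist of $J$, the survivors in $J$, and the net points nearest to $\theta$, the $q_l$ and $\tau_k$. With high probability $\max_j\|w_j\|\le\sqrt m$, so rounding changes each value by $O(\zeta\sqrt m)=o(1/m)$. By the two possibilities above, $Q^{\omega^*}$ keeps exactly the right entries, and
$$\|Q^{\omega^*}-\operatorname{Top}_k(G)\|=O(\zeta m)=o(\sigma).$$

Given the data and the weights, the laws of $O$ and $Q^{\omega^*}+\sigma z$ are therefore within $o(1)$ in total variation. Also $\|x_i-\Xi\bar x_i\|=o(1)$. Let $\mathcal L^\omega$ be the attack's output on input $Q^\omega+\sigma z$. The probability in the theorem is at most
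$$o(1)+\sum_\omega\mathbb P\Bigl(\min_{\hat x\in\mathcal L^\omega}\|\hat x-\Xi\bar x_i\|\le D_i(\gamma)-\delta/2\Bigr).\tag{6}$$

**One fixed description.** Fix $\omega$. Condition on the weights, on $z$, and on the attack's randomness. Put
$$\tilde E=S_{\tilde\theta}\bar E_\gamma,\qquad H=\operatorname{span}\{w_j:j\in J_1\}.$$
The vector $Q^\omega$ depends on $\Xi$ only through $\Xi P_{\tilde E}$ and $P_H\Xi$. Condition on these as well, which fixes $\mathcal L^\omega$.

The Gaussian block $P_{H^\perp}\Xi P_{\tilde E^\perp}$ is independent of everything conditioned on. Thus $\Xi\bar x_i$ is a fixed vector plus a centered Gaussian with covariance $\tilde D^2P_{H^\perp}/d$. Here
$$\tilde D=\operatorname{dist}(\bar x_i,\tilde E)=D_i(\gamma)+o(1)$$
uniformly in $\omega$, and $\dim H^\perp\ge d-n$.

Among balls of a given radius, a centered Gaussian gives the most mass to the centered one (Anderson, 1955). Each member of $\mathcal L^\omega$ therefore succeeds with probability at most
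$$\mathbb P\bigl(\tilde D^2\chi^2_{d-n}/d\le(D_i(\gamma)-\delta/2)^2\bigr)\le e^{-c'd},$$
for a constant $c'>0$. There are $e^{o(d)}$ descriptions and $e^{o(d)}$ guesses for each, so (6) tends to zero. ∎

## D Proofs for the Thresholds

*Proof of Proposition 3.3.* Let $P_i$ project onto $\bar x_i^\perp$. We verify the following in both cases.

- (i) $M\le\|\bar v\|$, and $M_A\le\|P_i\bar v\|$ whenever $i\notin A$.
- (ii) $\bar v\in\bar C_{[B]}$ and $P_i\bar v\in\bar C_{[B]\setminus\{i\}}$.

Together these give $\gamma_{[B]}=0$ and $\gamma_{[B]\setminus\{i\}}=\alpha_i$, and they give $\gamma_A\ge\alpha_i$ whenever $i\notin A$. The two equalities put $\bar v$, and each $\bar x_i$ with $\alpha_i<\gamma$, in $\bar E_\gamma$. The inequality gives the reverse inclusion, since $\bar v_A=\bar v-\sum_{i\notin A}y_i\bar x_i$.

For (i), we use the fact that
$$\langle p,q\rangle\le\|P_iq\|\qquad\text{if }\|p\|\le1\text{ and }\langle p,\bar x_i\rangle\le0\le\langle q,\bar x_i\rangle.\tag{7}$$

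*Case (a).* The vectors $\bar x_l$ have nonnegative inner products. So do the vectors $P_i\bar x_l$, because $\langle P_i\bar x_l,P_i\bar x_r\rangle=\lambda_l\lambda_r(1-\lambda_i^2)$ for distinct $i,l,r$. This proves (ii). It also gives $\|\bar v_A\|\le\|\bar v\|$ and $\|P_i\bar v_A\|\le\|P_i\bar v\|$. Since $\bar g\ge0$, taking $q=\bar v_A$ in (7) proves (i).

*Case (b).* Put $\Delta=\sum_ly_l$. Statement (ii) follows from
$$\langle\bar v,\bar x_l\rangle=\rho\Delta+(1-\rho)y_l\ge0,\qquad \langle P_i\bar v,\bar x_l\rangle=(1-\rho)\bigl(y_l+\rho(\Delta-y_i)\bigr)\ge0\quad(l\ne i).$$

For (i), let $R$ be $[B]$ or $[B]\setminus\{i\}$, with $n_+>n_-$ positive and negative labels. Let $A\subseteq R$ have $a_+$ positive and $a_-$ negative labels, and let $p\in\bar C_A$. Recall that $t_+\ge st$ for $s\in[0,1]$. Hence each of $\pm\bar g(p)$ is at most $\langle p,q\rangle$ for a vector $q=\sum_{l\in R}b_l\bar x_l$, chosen as follows.

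- For $\bar g$, take $b_l=1$ on the positive members of $A$, and $b_l=-a_+/n_+$ on the negative members of $R$.
- For $-\bar g$, take $b_l=1$ on the negative members of $A$, and $b_l=-a_-/n_+$ on the positive members of $R$.

All other coefficients are zero. In both cases $|b_l|\le1$ and $0\le\sum_lb_l\le n_+-n_-$. We have
$$\|q\|^2=(1-\rho)\|b\|^2+\rho\Bigl(\sum_lb_l\Bigr)^2.$$
If $i\notin R$, we also have $\langle q,\bar x_i\rangle=\rho\sum_lb_l\ge0$ and
$$\|P_iq\|^2=(1-\rho)\Bigl(\|b\|^2+\rho\Bigl(\sum_lb_l\Bigr)^2\Bigr).$$
Both squared norms are at most their values at $b=(y_l)_{l\in R}$. Together with (7), this proves (i). ∎

*Proof of Proposition 3.4.* Let $p$ be the maximizer. For small $\gamma$, the visible patterns are those whose cones contain $p$. Put $y=\operatorname{sign}\bar g(p)$ and $R=\{i:y_i=y\}$. This set is nonempty, so $|R|\ge2$.

Suppose $\langle p,\bar x_i\rangle=0$ for some $i\in R$. Choose $h$ with $\langle h,\bar x_l\rangle=\mathbf 1\{l=i\}$. For $s>0$,
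$$2M+s=y\bar g(p+sh)+y\bar g(p-sh)\le M(\|p+sh\|+\|p-sh\|)=2M+O(s^2),$$
which fails for small $s$. So $A\cap R$ is the same for all visible $A$. It follows that $\dim\bar E_\gamma\le B-|R|+1<B$, and some $\bar x_i$ lies outside $\bar E_\gamma$. ∎
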